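\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{An extension of the phase-type characterization theorem\\ to correlated arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend O'Cinneide's characterization of phase-type distributions to rational arrival processes (RAPs). A RAP can be represented as a fully connected Markovian arrival process (MAP) if and only if it satisfies uniform versions of the positive density and dominant eigenvalue conditions. For renewal processes, and for RAPs that satisfy explicit and generic nondegeneracy conditions, the same two conditions characterize the existence of any MAP representation. A stationary RAP that satisfies only the two original conditions becomes a MAP, with the same marginal, when its dependence is damped by any factor below one. The proof constructs the representation and uses the univariate theorem as one of its steps.
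\end{abstract}

\section{Introduction}

By O'Cinneide's theorem \cite{OC}, a matrix-exponential (ME) distribution is of phase type (PH) exactly when its density is positive on $(0,\infty)$ and it has a single dominant eigenvalue. Maier \cite{Maier} gave an algebraic proof, and Horv\'ath and Telek \cite{HT} gave an explicit procedure that produces the representation. Peralta \cite{PerR,PerF} recently found two more proofs, the second of which yields a feedback Cox representation. These results concern one distribution or, equivalently, a renewal process.

For dependent interarrival times, PH distributions are replaced by Markovian arrival processes (MAPs) and ME distributions by the rational arrival processes (RAPs) of Asmussen and Bladt \cite{AB}. Stationary RAPs of order two are MAPs \cite{BHHT}. Telek \cite{Tel} asked whether positive joint densities and a dominant eigenvalue make a RAP of any order a MAP. Peralta \cite{PerC} showed that they do not, and left the characterization of MAPs among RAPs open.

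In this paper we solve that problem for nondegenerate RAPs of every order. With no nondegeneracy assumption, we characterize the RAPs that have a fully connected MAP representation (Theorem~\ref{thm:main}). The renewal case of this result is O'Cinneide's theorem. For stationary RAPs we also show that Telek's question has a positive answer along every ray that starts at a renewal process, except possibly at the last point that defines a process (Theorem~\ref{thm:ray}). Finally, if the state of a stationary RAP is reset at a positive rate, a root-of-unity condition alone decides whether the result is a MAP (Theorem~\ref{thm:reset}). We do not characterize all degenerate MAPs.

Several ideas come from earlier work. Invariant polyhedral cones go back to Dharmadhikari \cite{Dh} and Heller \cite{He}. For discrete time and a finite alphabet, Anderson \cite{An} and Vidyasagar \cite{Vi} obtained such cones from forgetting and mixing hypotheses, and our Steps 2 and 3 follow that plan. The link between almost multiplicative products, dominant eigenvalues and strictly invariant cones appears for invertible $2\times2$ matrices in \cite[Corollary 2.4]{BKM}; see also \cite{BG}. Continuous time adds two tasks. The nonnegative kernel must be an exact matrix-exponential function of the interarrival time. Also, the necessary conditions must be proved uniformly over arbitrarily long bursts of nearly simultaneous arrivals.

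\section{Preliminaries}

A \emph{word} is a finite sequence $w=(x_1,\dots,x_k)$ of positive numbers. Its length is $|w|$, and $uv$ denotes concatenation. For vectors and matrices, $|\cdot|$ is the Euclidean norm and its operator norm. The column of ones is $\one$.

\begin{definition}
Let $\alpha$ be a real row vector and $D_0,D_1$ real $n\times n$ matrices such that $\alpha\one=1$, $(D_0+D_1)\one=0$, and the eigenvalues of $D_0$ have negative real parts. Put $d=D_1\one$ and
\[
M(w)=e^{D_0x_1}D_1\cdots e^{D_0x_k}D_1,\qquad f(w)=\alpha M(w)\one ,
\]
with $M=I$ for the empty word. If $f\ge0$, we call $f$ a \emph{RAP} with representation $(\alpha,D_0,D_1)$ of order $n$.
\end{definition}

Since $\int_0^\infty M(x)\one\,dx=\one$, the functions $f(x_1,\dots,x_k)$ are the joint densities of a sequence of interarrival times. The RAP is \emph{stationary} if this sequence is. The renewal process with ME density $\alpha e^{D_0x}d$ is the case $D_1=d\alpha$.

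\begin{definition}
A RAP is a \emph{MAP} if it has a representation $(\beta,B_0,B_1)$, of any finite order, in which $\beta$, $B_1$ and the off-diagonal entries of $B_0$ are nonnegative. Such a representation is \emph{fully connected} if every nonzero row of $B_1$ has the same support as $\beta$.
\end{definition}

Thus, in a fully connected representation, the phases that can follow an arrival are always the possible initial phases. The PH distributions are the laws of the first interarrival times of MAPs. The usual representation of a PH renewal process is fully connected.

A representation is \emph{minimal} if the rows $\alpha W$ and the columns $W\one$ each span $\R^n$, where $W$ runs over all products of $D_0$ and $D_1$. We use three standard properties of minimal representations (see \cite{BT}). They follow by differentiating in the $x_i$ and using $D_0\one=-D_1\one$.
\begin{itemize}
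\item[P1)] For any representation $(\beta,B_0,B_1)$ of the same RAP, the rule $\beta W(B_0,B_1)\mapsto\alpha W(D_0,D_1)$ defines a linear map $\Phi$ from the span $Z$ of the former rows onto $\R^n$. It preserves row sums and intertwines $B_i$ with $D_i$. In particular, minimal representations are similar.
\item[P2)] The columns $M(v)\one$ span $\R^n$. The rows $\alpha M(u)$ span the space $U$ generated by $\alpha$ and the rows of $D_1$.
\item[P3)] For nonempty $w$, the matrix $M(w)$ maps all rows into $U$. Its nonzero eigenvalues are therefore those of its restriction to $U$.
\end{itemize}
By P2, stationarity means $\alpha(-D_0)^{-1}D_1=\alpha$. From now on $(\alpha,D_0,D_1)$ is minimal. We write $\nu_1(X),\nu_2(X),\dots$ for the eigenvalues of $X$, with multiplicity and by decreasing modulus, and put $\nu_2=0$ in dimension one.

\begin{definition}
A RAP satisfies the \emph{positive density condition} if $f(x)>0$ for all $x>0$. It satisfies the \emph{uniform positive density condition} if, in addition, there is $C$ such that
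\begin{equation}\label{eq:upd}
C^{-1}f(u)f(v)\le f(uv)\le Cf(u)f(v)\qquad\text{for all words }u,v.
\end{equation}
\end{definition}

\begin{definition}
A RAP satisfies the \emph{dominant eigenvalue condition} if $D_0$ has a single eigenvalue $-\lambda_1$ of maximal real part, of any multiplicity. It satisfies the \emph{uniform dominant eigenvalue condition} if, in addition, there is $\theta<1$ such that
\begin{equation}\label{eq:gap}
|\nu_2(M(w))|\le\theta\,|\nu_1(M(w))|\qquad\text{for all nonempty words }w.
\end{equation}
\end{definition}

For a renewal process \eqref{eq:upd} holds with $C=1$ and \eqref{eq:gap} with $\theta=0$. The uniform conditions then reduce to those of the classical theorem.

\begin{theorem}[\cite{OC,HT}]\label{thm:oc}
An ME distribution without an atom at zero is PH if and only if its density is positive on $(0,\infty)$ and the matrix of its minimal representation has a single eigenvalue of maximal real part.
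\end{theorem}

\begin{definition}
Let $\mu$ be the spectral radius of $D_1$. A RAP is \emph{nondegenerate} if the following hold for every real left eigenvector $\ell$ and every real right eigenvector $r$ of $D_0$.
\begin{itemize}
\item[N1)] $\mu>0$, and no two eigenvalues of $D_1$ of modulus $\mu$, counted with multiplicity, have a root of unity as their ratio.
\item[N2)] $\ell D_1^jr\ne0$ and $\alpha D_1^{j-1}r\ne0$ for all $j\ge1$.
\item[N3)] If $\ell_*,r_*$ are left and right eigenvectors of $D_1$ for $\mu$, then $\ell r_*$, $\ell_*r$ and $\alpha r_*$ are nonzero.
\end{itemize}
\end{definition}

These conditions are generic. Fix a minimal ME representation $(\alpha,D_0)$ with $n\ge2$ and $\alpha d\ne0$, so that there are finitely many $\ell$ and $r$ up to scaling. On the space $\{D_1:D_1\one=d\}$, the expressions in N2 are polynomials that do not vanish at $d\alpha$. For N1 and N3 it is enough that every $D_1^k$, $k\ge1$, has distinct eigenvalues and that $\alpha,\ell,r$ are cyclic for $D_1$. This again asks that countably many polynomials do not vanish, and it holds when $D_1$ is diagonal in a generic basis. Hence almost every $D_1$ satisfies N1--N3.

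\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[a)] A RAP has a fully connected MAP representation if and only if it satisfies the uniform positive density condition and the uniform dominant eigenvalue condition.
\item[b)] A RAP that is nondegenerate, or is a renewal process, is a MAP if and only if it satisfies these two conditions.
\end{enumerate}
\end{theorem}

Part b) needs some restriction. Exponential interarrival times with two distinct alternating rates form a MAP that violates \eqref{eq:gap}.

For stationary processes, one condition can replace both \eqref{eq:upd} and \eqref{eq:gap}. For $\rho\ge0$ let $f_\rho$ be the function defined by the triple
\[
\bigl(\alpha,\ D_0,\ \rho D_1+(1-\rho)d\alpha\bigr).
\]
For $\rho\le1$ this is the process that restarts with probability $1-\rho$ after each arrival. If $f$ is stationary, then $f_\rho$ has the same marginal, and its lag-$k$ autocorrelation is $\rho^k$ times that of $f$. For $\rho>1$ the function $f_\rho$ may take negative values.

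\begin{theorem}\label{thm:ray}
Let $f$ be a stationary RAP that satisfies the positive density and dominant eigenvalue conditions.
\begin{enumerate}
\item[a)] For $0\le\rho<1$, the process $f_\rho$ has a fully connected MAP representation.
\item[b)] The process $f$ has such a representation if and only if $f_\rho\ge0$ for some $\rho>1$. If $f$ is nondegenerate, this is also equivalent to $f$ being a MAP.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ae}
Let $(\alpha,D_0)$ be a minimal ME representation, of order $n\ge2$, of a PH distribution, and let $d=-D_0\one$. In the affine space
\[
\mathcal D=\{D_1:\ D_1\one=d,\ \alpha(-D_0)^{-1}D_1=\alpha\},
\]
the matrices that define a RAP but not a MAP form a nowhere dense set of measure zero. If $\alpha d>0$, the matrices that define a RAP contain a neighbourhood of $d\alpha$ in $\mathcal D$.
\end{corollary}

The last result assumes neither positivity, nor a dominant eigenvalue, nor nondegeneracy. For a stationary RAP let $\pi$ be the time-stationary vector, that is, $\alpha(-D_0)^{-1}$ divided by the mean interarrival time.

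\begin{theorem}\label{thm:reset}
Let $(\alpha,D_0,D_1)$ be a minimal representation of a stationary RAP, and let $\varepsilon>0$. Then $(\alpha,\,D_0+\varepsilon(\one\pi-I),\,D_1)$ defines a RAP. It is a MAP if and only if every eigenvalue of $D_1$ of modulus $\mu$ is $\mu$ times a root of unity.
\end{theorem}

\section{Procedure and proof}

This section builds the fully connected representation in Theorems~\ref{thm:main} and~\ref{thm:ray}. The positive density and dominant eigenvalue conditions are assumed throughout the construction. Its lemmas are proved in Appendix~\ref{app:suf}. Necessity is proved in Appendix~\ref{app:nec}, and Theorem~\ref{thm:reset} in Appendix~\ref{app:reset}.

\subsection{Sketch of the algorithm}

\begin{itemize}
\item Step 1. Pass to a minimal representation.
\item Step 2. Find a convex set of states that every interarrival time maps uniformly into its interior.
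\item Step 3. Replace this set by the convex hull of finitely many points.
\item Step 4. Lift $M(x)$ to a kernel on these points whose entries are exponential polynomials comparable with $f(x)$.
\item Step 5. Represent each entry by Theorem~\ref{thm:oc} and connect the resulting chains.
\end{itemize}

\subsection{Step 1: Minimal representation}

Restrict a given representation to the span of the rows $\alpha W$. Factor out the rows that annihilate all columns $W\one$, and choose a basis in which the closing vector is again $\one$. The result is minimal \cite{BT}.

Let $H=\{a\in U:a\one=1\}$. The state $a\in H$ is updated by the word $w$ to
\[
a\cdot w=\frac{aM(w)}{aM(w)\one},
\]
provided that the denominator is positive. When $f(w)>0$, let $N(w)$ be the restriction of $M(w)/f(w)$ to $U$.

\subsection{Step 2: Contracting set}

A point has \emph{depth} $\epsilon$ in a set if the set contains the closed ball of radius $\epsilon$ around it. For subsets of $H$, balls are taken in $H$.

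\begin{definition}\label{def:K}
A compact convex set $K\subset H$ is \emph{contracting} if there are $c,\epsilon\in(0,1)$ such that $\alpha$ has depth $\epsilon$ in $K$ and, for all $a\in K$ and $x>0$,
\[
c\le aN(x)\one\le c^{-1}\qquad\text{and}\qquad a\cdot x\text{ has depth $\epsilon$ in }K.
\]
\end{definition}

\begin{lemma}\label{lem:K1}
A RAP that satisfies the two uniform conditions has a contracting set.
\end{lemma}

\begin{lemma}\label{lem:K2}
Under the assumptions of Theorem~\ref{thm:ray}, the triple defining $f_\rho$ is minimal for $\rho>0$, and has a contracting set for $0<\rho<1$.
\end{lemma}

Both proofs give a formula for $K$. The next lemma compactifies the time axis. It covers a zero of $f$ at the origin and a multiple dominant eigenvalue at the same time.

\begin{lemma}\label{lem:lim}
If a contracting set exists, then $f(x)\sim c_0x^{k}e^{-\lambda_1x}$ as $x\to\infty$, for some $c_0>0$ and $k\ge0$. Moreover, $N(x)$ extends continuously to $[0,\infty]$.
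\end{lemma}

\subsection{Step 3: Finitely many states}

Take an $\epsilon/2$-net $v_1,\dots,v_q$ of $K$, and let $V$ be the matrix with these rows. The support functions of $K$ and of the convex hull of the net differ by at most $\epsilon/2$ on unit vectors. So a point $a$ of depth $\epsilon$ in $K$ has depth $\epsilon/2$ in this hull. In particular, the rows of $V$ span $U$.

Let $\bar v$ be the average of the $v_i$, and let $t=\epsilon/(\epsilon+2\operatorname{diam}K)$. Then $a=t\bar v+(1-t)a'$ for some $a'$ in the hull. Hence $a$ is a convex combination of the $v_i$ with all weights at least $t/q$.

Applied to $\alpha$, this gives a probability vector $\gamma>0$ with $\gamma V=\alpha$. Applied to the points $v_i\cdot x$, it gives $q\times q$ matrices $P(x)$ with
\begin{equation}\label{eq:P}
P(x)V=VN(x),\qquad P_{ij}(x)\ge\kappa:=ct/q .
\end{equation}
By Lemma~\ref{lem:lim}, such matrices exist for $x=0$ and $x=\infty$ too. We do not need $P$ to be continuous.

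\subsection{Step 4: Positive matrix-exponential kernel}

We interpolate finitely many of the matrices $P(x)$ by a Bernstein polynomial in $e^{-x}$:
\[
P_m(x)=\sum_{k=0}^m\binom mk e^{-kx}(1-e^{-x})^{m-k}\,P\!\left(\log\frac mk\right).
\]
Its entries are at least $\kappa$. By \eqref{eq:P}, the product $P_m(x)V$ is the Bernstein polynomial of $VN(x)$, which is a continuous function of $e^{-x}\in[0,1]$. Hence $P_m(x)V\to VN(x)$ uniformly.

Let $V^+$ be the Moore--Penrose inverse, so that $aV^+V=a$ for $a\in U$. Fix $m$ such that all entries of $(VN(x)-P_m(x)V)V^+$ are at most $\kappa/2$ in absolute value for every $x$. We remove the approximation error by putting
\[
Q(x)=f(x)P_m(x)+\bigl(VM(x)-f(x)P_m(x)V\bigr)V^+ .
\]
Then
\begin{equation}\label{eq:Q}
Q(x)V=VM(x),\qquad Q_{ij}(x)\ge\tfrac\kappa2f(x).
\end{equation}
Since $V\one=\one$, we have $Q(x)\one=VM(x)\one$. The row sums of $Q(x)$ are therefore at most $f(x)/c$, and each integrates to one. The entries of $Q$ are exponential polynomials. Each exponent is an eigenvalue of $D_0$ minus an integer between $0$ and $m$.

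\subsection{Step 5: Markovian representation}

Put $s=c\kappa/4$, $S=(1-s)I+s\one\gamma$ and
\[
\widetilde Q(x)=Q(x)S^{-1}=\frac{Q(x)-sQ(x)\one\gamma}{1-s}.
\]
The matrix $S$ is stochastic and strictly positive, and $\widetilde Q_{ij}\ge\kappa f/4$. So $\widetilde Q_{ij}$ is positive on $(0,\infty)$. By Lemma~\ref{lem:lim} it contains the exponent $-\lambda_1$, and its other exponents have smaller real parts. The numbers $p_{ij}=\int_0^\infty\widetilde Q_{ij}(x)\,dx$ form a stochastic matrix. By Theorem~\ref{thm:oc}, the density $\widetilde Q_{ij}/p_{ij}$ has a PH representation $(\beta_{ij},T_{ij})$, which the procedure of \cite{HT} supplies.

Let $B_0$ be block diagonal with blocks $T_{ij}$. Let row $i$ of the matrix $E$ contain $p_{ij}\beta_{ij}$ in block $(i,j)$ for each $j$, and zeros elsewhere. Let column $j$ of the matrix $F$ contain $-T_{ij}\one$ in block $(i,j)$ for each $i$, and zeros elsewhere. Then
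\[
E\one=\one,\qquad F\one=-B_0\one,\qquad Ee^{B_0x}F=\widetilde Q(x).
\]
Define
\[
\beta=\gamma E,\qquad B_1=FSE .
\]
The triple $(\beta,B_0,B_1)$ is a MAP representation. It is fully connected because $\gamma$ and $S$ are strictly positive. By \eqref{eq:Q}, its joint densities are
\[
\gamma Q(x_1)\cdots Q(x_k)\one=\gamma Q(x_1)\cdots Q(x_k)V\one=\gamma VM(w)\one=f(w).
\]

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:K1} and Steps 3--5 give sufficiency in both parts. Necessity in a) is Lemma~\ref{lem:full}, and necessity for nondegenerate RAPs is Lemma~\ref{lem:nondeg}. A renewal process that is a MAP has a PH interarrival time. It therefore has a fully connected representation, and a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ray}]
Lemma~\ref{lem:K2} and Steps 3--5 give a) for $\rho>0$. The marginal is then PH, which gives the case $\rho=0$.

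Expanding the matrix product shows that, for nonempty $w$,
\begin{equation}\label{eq:rho}
f_\rho(w)=\sum_{w=w_1\cdots w_j}\rho^{|w|-j}(1-\rho)^{j-1}f(w_1)\cdots f(w_j),
\end{equation}
where the sum is over all splittings into nonempty words. So $f_\rho$ does not depend on the representation. If $(\beta,B_0,B_1)$ is fully connected, then $\rho B_1+(1-\rho)B_1\one\beta\ge0$ for $\rho$ slightly above one, and thus $f_\rho\ge0$.

Conversely, let $f_\rho\ge0$ with $\rho>1$. Then $f_\rho$ is a stationary RAP with the same marginal as $f$ and the same matrix $D_0$ in a minimal representation. Apply a) to $f=(f_\rho)_{1/\rho}$. The last assertion of b) follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
Let $\mathcal R\subset\mathcal D$ be the closed set of matrices that define RAPs. The corresponding triples are minimal, and by Theorem~\ref{thm:oc} they satisfy the assumptions of Theorem~\ref{thm:ray}. Hence the closed sets $\rho\mathcal R+(1-\rho)d\alpha$, $0<\rho<1$, consist of MAPs and increase with $\rho$. The rest of $\mathcal R$ is a Borel set that meets each ray from $d\alpha$ at most once, so it has measure zero. It lies in the boundary of $\mathcal R$, so it is nowhere dense.

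If $\alpha d>0$, then positivity and minimality give $|e^{D_0x}|\le C'f(x)$ on $[0,\infty)$ for some $C'$. Choose $\delta$ such that $ae^{D_0x}d\ge f(x)/2$ whenever $|a-\alpha|\le\delta$. For $D_1=d\alpha+\Delta\in\mathcal D$, such a row $a$ is updated to $\alpha+ae^{D_0x}\Delta/(ae^{D_0x}d)$. If $\Delta$ is small, this is again within $\delta$ of $\alpha$. All joint densities are then positive.
\end{proof}

\section{Worked examples}

Both examples are stationary, have strictly positive joint densities, and satisfy the dominant eigenvalue condition. They show that neither \eqref{eq:upd} nor \eqref{eq:gap} can be omitted. It is convenient to use closing vectors other than $\one$; a change of basis restores the standard form.

\begin{example}
Let $\phi(x)=3(2e^{-x}-1)^2-1$ and $\psi(x)=\frac13\bigl(4(1-e^{-x})^3-1\bigr)$. Both have mean zero under the density $e^{-x}$, and $-1\le\phi\le2$, $-\frac13\le\psi<1$. Put
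\[
f(x_1,\dots,x_k)=\prod_{i=1}^ke^{-x_i}\prod_{i=1}^{k-1}\bigl(1+\phi(x_i)\psi(x_{i+1})\bigr).
\]
This is the $(1,1)$ entry of a product of the matrices $e^{-x}(1,\psi(x))^{\mathsf T}(1,\phi(x))$. Writing that kernel as $Ee^{D_0x}F$ with $D_0$ real and diagonal, and taking $D_1=FE$, shows that $f$ is a RAP. In a minimal representation the same kernel describes $M(x)$ on $U$. It has rank one, so \eqref{eq:gap} holds.

Since $\phi(\log2)=-1$, we have $f(\log2,y)/f(1,y)\to0$ as $y\to\infty$. Thus \eqref{eq:upd} fails. The process is not a MAP, because in a MAP the support of $\beta e^{B_0x}B_1$ does not depend on $x>0$, which bounds this ratio below.

For $f_\rho$, the function $\phi$ is replaced by $\rho\phi$. Let $\rho<\sigma<1$. The segment between $v_1=(1,-\sigma)$ and $v_2=(1,2\sigma)$ is contracting, and $\gamma=(\frac23,\frac13)$. No interpolation is needed here, since $Q(x)V=VM(x)$ has the solution
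\[
Q(x)=\frac{e^{-x}}{3\sigma}\begin{pmatrix}1-\sigma\psi(x)\\1+2\sigma\psi(x)\end{pmatrix}
\begin{pmatrix}2\sigma-\rho\phi(x)&\ \sigma+\rho\phi(x)\end{pmatrix}.
\]
Each entry is $e^{-x}$ times a polynomial in $e^{-x}$ that is positive on $[0,1]$. Step 5 gives a MAP with four PH blocks.
\end{example}

\begin{example}
The rotation obstruction of \cite{PerC} also occurs for a nondegenerate stationary process. Take the closing vector $h=(2,1,0)^{\mathsf T}$ and
\[
\alpha=\tfrac1{23}(10,3,4),\qquad
D_0=\begin{pmatrix}-6&2&0\\2&-7&-4\\0&4&-7\end{pmatrix},\qquad
D_1=\begin{pmatrix}5&0&0\\0&3&4\\0&-4&3\end{pmatrix}.
\]
The matrix $D_0+D_1$ annihilates $h$ and $h^{\mathsf T}$, and $\alpha=h^{\mathsf T}D_1/23$. This gives stationarity. Both $\alpha$ and $h$ are cyclic for $D_1$, which gives minimality. The characteristic polynomial of $D_0+7I$ is $t^3-t^2+12t-16$. It has one real root, in $(1,2)$, and two roots with negative real part. So the dominant eigenvalue condition holds.

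For a vector $(a_0,a_1,a_2)$ with $a_0>0$, let $y=(a_1^2+a_2^2)^{1/2}/a_0$. For rows and columns alike, $D_1$ preserves $y$, and the flow of $D_0$ satisfies $y'\le2(1-y^2)-y$ when $0<y\le1$. The cones $\{y\le4/5\}$ are therefore invariant, and they contain $\alpha$ and $h$. On these cones $\frac9{25}a_0b_0\le ab\le\frac{41}{25}a_0b_0$, which proves the uniform positive density condition.

Up to sign, the cones also contain all the eigenvectors in N2 and N3, so these conditions hold. N1 holds because $(3+4i)/5$ is not a root of unity. But \eqref{eq:gap} fails, since $M(x)\to D_1$ as $x\to0$. By Theorems~\ref{thm:main} and~\ref{thm:ray}, $f_\rho$ is a MAP for $0\le\rho<1$, is a RAP but not a MAP for $\rho=1$, and takes negative values for every $\rho>1$.
\end{example}

\section{Conclusion}

O'Cinneide's two conditions, imposed uniformly over sequences of arrivals, characterize the fully connected MAPs among all RAPs, and all MAPs among nondegenerate RAPs. We have not bounded the order of the representation, and we give no finite test for the uniform conditions. For degenerate RAPs that violate them and are not covered by Theorem~\ref{thm:reset}, the characterization problem is not settled here.

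\appendix

\section{Cones}\label{app:cones}

A cone $\cC$ of rows is \emph{proper} if it is closed, convex and pointed and has nonempty interior. Its dual $\cC^*$ consists of the columns $b$ with $ab\ge0$ for all $a\in\cC$. A row $a$ has depth $s$ in $\cC$ exactly when $ab\ge s|b|$ for all $b\in\cC^*$. We write $a\preceq a'$ if $a'-a\in\cC$, and $X\preceq X'$ if $X'-X$ preserves $\cC$.

We use two facts from Perron--Frobenius theory \cite[Chapters 1 and 2]{BP}. If a matrix preserves a proper cone, its spectral radius is an eigenvalue with an eigenvector in the cone. If a matrix is entrywise nonnegative, each eigenvalue of maximal modulus is the spectral radius times a root of unity.

\begin{lemma}\label{lem:depth}
If $a$ has depth $s$ in $\cC$, $b$ has depth $t$ in $\cC^*$, and $Y$ preserves $\cC$, then $aYb\ge st|Y|$.
\end{lemma}

\begin{proof}
For unit vectors $a',b'$, add the two inequalities $(a\pm sa')Y(b\mp tb')\ge0$. This gives $aYb\ge st\,a'Yb'$.
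\end{proof}

The next lemma is a form of the Birkhoff--Hopf eigenvalue bound.

\begin{lemma}\label{lem:gap}
Let $\cC$ be proper and $0<c<1$.
\begin{enumerate}
\item[a)] Suppose that $c\,gp\preceq X\preceq c^{-1}gp$, where $p\in\cC$, $g\in\cC^*$ and $pg>0$. Then the spectral radius $\nu$ of $X$ is positive and $|\nu_2(X)|\le(1-c^2)\nu$. A left eigenvector for $\nu$ lies between positive multiples of $p$.
\item[b)] Suppose that $G\ne0$ satisfies $aGb\ge c|a||G||b|$ on $\cC\times\cC^*$, and that $Y\ne0$ preserves $\cC$. Then $|\nu_2(YG)|\le\theta|\nu_1(YG)|$, where $\theta<1$ depends only on $c$ and $\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) From $pX\succeq c(pg)p$ we get $\nu>0$. Take $\ell\in\cC\setminus\{0\}$ with $\ell X=\nu\ell$. The upper bound on $X$ forces $\ell g>0$, so we may assume $\ell g=1$. Then $cp\preceq\nu\ell\preceq c^{-1}p$, and $aX\succeq c^2(ag)\nu\ell$ for $a\in\cC$. If $s\ell\preceq a\preceq t\ell$, we apply this to $a-s\ell$ and $t\ell-a$ and obtain
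\[
\bigl(s+c^2(ag-s)\bigr)\ell\preceq aX/\nu\preceq\bigl(t-c^2(t-ag)\bigr)\ell .
\]
The new interval lies in $[s,t]$ and has length $(1-c^2)(t-s)$. Every row $aX$ lies between two multiples of $\ell$. Hence, for every $a$, the rows $aX^k/\nu^k$ converge to a multiple of $\ell$ with error $O((1-c^2)^k)$. The claim follows.

b) Fix interior points $p$ of $\cC$ and $g$ of $\cC^*$. Then $G/|G|$ lies between two fixed positive multiples of $gp$. Apply a) to $YG/|G|$ with the column $Yg$. Here $pYg>0$ by Lemma~\ref{lem:depth}.
\end{proof}

\section{Proofs for the necessary direction}\label{app:nec}

Every MAP satisfies the positive density condition, by Theorem~\ref{thm:oc}.

\begin{lemma}\label{lem:cone}
Let $(\alpha,D_0,D_1)$ be a minimal representation of a MAP. There are $\lambda>0$ and a proper polyhedral cone $\cP\ni\alpha$, preserved by $\lambda I+D_0$ and $D_1$, such that $a\one>0$ on $\cP\setminus\{0\}$. The dominant eigenvalue condition holds, and every eigenvalue of $D_1$ of modulus $\mu$ is $\mu$ times a root of unity.
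\end{lemma}

\begin{proof}
Take a MAP representation $(\beta,B_0,B_1)$ and $\lambda$ with $\lambda I+B_0\ge0$. Let $\cP$ be the image under $\Phi$ of the nonnegative rows in $Z$. The stated properties of $\cP$ follow from P1.

Let the rows of $V$ generate $\cP$, with $V\one=\one$. If $X$ preserves $\cP$, then $VX=AV$ for some $A\ge0$. Since $V$ has rank $n$, the eigenvalues of $X$ are eigenvalues of $A$. Since $A^k\one=VX^k\one$, the two spectral radii agree. For $X=D_1$ this proves the last claim.

For $X=\lambda I+D_0$, the identity $e^{At}\one=Ve^{Xt}\one$ shows that some eigenvalue of $X$ has real part at least the spectral radius of $A$. No eigenvalue of $X$ exceeds this radius in modulus. So exactly one has maximal real part.
\end{proof}

\begin{lemma}\label{lem:full}
A fully connected MAP satisfies the two uniform conditions.
\end{lemma}

\begin{proof}
For some $c\in(0,1)$ we have $cB_1\one\beta\le B_1\le c^{-1}B_1\one\beta$. Let $X(w)$ be the analogue of $M(w)$ for $(B_0,B_1)$. For nonempty $w$ it follows that
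\[
cX(w)\one\beta\le X(w)\le c^{-1}X(w)\one\beta .
\]
Multiplying by $\beta$ on the left and $X(v)\one$ on the right gives \eqref{eq:upd}. In particular $f(w)>0$, so Lemma~\ref{lem:gap}a) applies to $X(w)$ on the nonnegative orthant.

By P1, the eigenvalues of $M(w)$ are among those of $X(w)$, with multiplicity. They include the spectral radius $\nu$ of $X(w)$: the row $\beta$ dominates a nonnegative eigenvector for $\nu$, so $f(w^k)/\nu^k$ is bounded away from zero. This proves \eqref{eq:gap}. Lemma~\ref{lem:cone} gives the condition on $D_0$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
A nondegenerate MAP satisfies the two uniform conditions.
\end{lemma}

\begin{proof}
Take $\cP$ and $\lambda$ from Lemma~\ref{lem:cone}. By that lemma and N1, the eigenvalue $\mu$ of $D_1$ is simple and strictly dominant in modulus. Rescale time so that $\mu=1$. Then $D_1^j$ converges to $D_1^\infty=r_*\ell_*$, where $\ell_*r_*=1$. The limit preserves $\cP$, so we may take $\ell_*\in\cP$ and $r_*\in\cP^*$. Below, $c$ denotes positive constants that do not depend on the words involved, and $\asymp$ means comparability up to such constants.

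\medskip\noindent\emph{First we control bursts of arrivals by a second cone.}
On $\{z:zr_*=0\}$ choose a norm $\|\cdot\|$ in which $D_1$ is a strict contraction. Let
\[
\Gamma=\{t\ell_*+z:\ zr_*=0,\ \|z\|\le t\}.
\]
The vectors $\ell_*$ and $r_*$ are interior to $\Gamma$ and $\Gamma^*$, and $D_1$ maps $\Gamma\setminus\{0\}$ into the interior of $\Gamma$. By continuity there is $\eta>0$ such that
\begin{equation}\label{eq:short}
aM(y)b\ge c|a||b|\qquad(a\in\Gamma,\ b\in\Gamma^*,\ 0<y\le2\eta).
\end{equation}
Call $y$ \emph{short} if $y\le2\eta$, and \emph{long} otherwise. A \emph{burst} is a product, possibly empty, of matrices $M(y)$ with short $y$.

Let $T_1,T_2$ be bursts. Lemma~\ref{lem:depth} gives $\ell_*T_1r_*\ge c|T_1|$, and hence $|\ell_*T_1|\ge c|T_1|$. By \eqref{eq:short}, the row $\ell_*T_1$ has depth $c|\ell_*T_1|$ in $\Gamma$. Applying Lemma~\ref{lem:depth} to $(\ell_*T_1)T_2r_*$ yields
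\begin{equation}\label{eq:mult}
|T_1T_2|\asymp|T_1||T_2|.
\end{equation}

\noindent\emph{Next we use nondegeneracy to obtain strict positivity.}
Consider the compact sets
\[
\mathcal A=\{\alpha\}\cup\{ae^{D_0\eta}D_1:a\in\cP,\ |a|=1\},\qquad
\mathcal B=\{\one\}\cup\{e^{D_0\eta}b:b\in\cP^*,\ |b|=1\}.
\]
We claim that
\begin{equation}\label{eq:pos}
aD_1^jb>0\qquad(a\in\mathcal A,\ b\in\mathcal B,\ j=0,1,\dots,\infty).
\end{equation}
Suppose that $a'e^{D_0\eta}b'=0$ with $a'\in\cP$ and $b'\in\cP^*$. The terms of the exponential series of $\lambda I+D_0$ are nonnegative, so $a'(\lambda I+D_0)^kb'=0$ for all $k$. If $a'\ne0$, the closed convex cone generated by the rows $a'(\lambda I+D_0)^k$ is invariant and is proper in its span. It thus contains a real left eigenvector $\ell\in\cP$ of $D_0$, and $\ell b'=0$. In the same way, if $b'\ne0$, there is a real right eigenvector $r$ with $a'r=0$.

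Apply this observation on each side of $D_1^j$. A zero in \eqref{eq:pos} with $b$ of the form $e^{D_0\eta}b'$ would give $\ell D_1^{j+1}r=0$ or $\alpha D_1^jr=0$. This contradicts N2 for finite $j$ and N3 for $j=\infty$. In particular $aD_1^j\in\cP\setminus\{0\}$, which settles the case $b=\one$.

\medskip\noindent\emph{We now extend this positivity to all bursts.}
We claim that
\begin{equation}\label{eq:burst}
aTb\asymp|T|\qquad(a\in\mathcal A,\ b\in\mathcal B,\ T\text{ a burst}).
\end{equation}
Only the lower bound needs proof. By \eqref{eq:pos} with $j=\infty$ and compactness, $ar_*$ and $\ell_*b$ are bounded below by a positive constant. Hence there is $L$ such that all rows $aD_1^L$ have depth $c$ in $\Gamma$ and all columns $D_1^Lb$ have depth $c$ in $\Gamma^*$. In the order of $\cP$ we have $M(y)\succeq e^{-2\lambda\eta}D_1$ for short $y$.

If $T$ has at most $2L$ factors, this inequality and \eqref{eq:pos} prove the claim. Otherwise write $T=T_1T_2T_3$, where $T_1$ and $T_3$ have $L$ factors each. Using first the order of $\cP$ and then Lemma~\ref{lem:depth} for $\Gamma$, we get
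\[
aTb\ge e^{-4\lambda\eta L}(aD_1^L)\,T_2\,(D_1^Lb)\ge c|T_2|\ge c|T| .
\]

\noindent\emph{Finally we verify the two conditions.}
Cut $u$ inside its last long letter and $v$ inside its first long letter, if these exist. This gives $\alpha M(u)=s\,aT_1$ and $M(v)\one=t\,T_2b$, with $s,t\ge0$, $a\in\mathcal A$, $b\in\mathcal B$ and bursts $T_1,T_2$. By \eqref{eq:mult} and \eqref{eq:burst},
\[
f(uv)\asymp st|T_1||T_2|,\qquad f(u)\asymp s|T_1|,\qquad f(v)\asymp t|T_2| .
\]
This proves \eqref{eq:upd}. It also follows that $M(w)\ne0$ for every $w$.

If all letters of $w$ are short, \eqref{eq:gap} follows from \eqref{eq:short} and Lemma~\ref{lem:gap}b) for $\Gamma$. Otherwise rotate $w$ so that it begins with a long letter; this does not change the eigenvalues. Then
\[
e^{-D_0\eta}M(w)e^{D_0\eta}=YG,\qquad G=e^{D_0\eta}D_1Te^{D_0\eta},
\]
where $T$ is the burst after the last long letter. The matrix $Y$ preserves $\cP$, because long letters exceed $2\eta$. By \eqref{eq:burst}, Lemma~\ref{lem:gap}b) applies for $\cP$ and gives \eqref{eq:gap}.
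\end{proof}

\section{Proofs for the sufficient direction}\label{app:suf}

\subsection{Proof of Lemma~\ref{lem:K1}}

If $\dim U=1$, take $K=\{\alpha\}$. Assume that $\dim U\ge2$. By \eqref{eq:upd}, all $f(w)$ are positive, and
\[
0<\alpha M(u)N(w)M(v)\one\le C^2f(u)f(v).
\]
By P2, the maps $N(w)$ are therefore uniformly bounded. Also $N(uv)$ is $N(u)N(v)$ times a scalar in $[C^{-1},C]$. Since $\alpha N(u)N(v)\one\ge C^{-1}$, there is $C'$ such that
\begin{equation}\label{eq:am}
|N(v)|\le C'|N(u)N(v)|\qquad\text{for all }u,v.
\end{equation}

\noindent\emph{First we show that long products are close to rank one.}
Let $\omega(w)=C^2|\Lambda^2N(w)|$, where $\Lambda^2$ is the second exterior power. This function is bounded, and $\omega(uv)\le\omega(u)\omega(v)$. We claim that, for some $k$, all words of length $k$ have $\omega\le1/2$. The proof uses a pigeonhole argument in the spirit of \cite{El}.

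Suppose that for every $k$ some word of length $k$ has $\omega>1/2$. Then $\omega$ is bounded away from zero on all prefixes of these words. Among the $k+1$ prefixes of the $k$th word we can choose $u_k$ and $u_kv_k$, with $v_k$ nonempty, such that $N(u_kv_k)-N(u_k)\to0$. Write $N(u_kv_k)=N(u_k)Y_k$, where $Y_k$ is $N(v_k)$ times a scalar in $[C^{-1},C]$.

Along a subsequence, $N(u_k)\to X$ and $Y_k\to Y$. Then $X$ has rank at least two and $XY=X$. So $1$ is an eigenvalue of $Y$ of multiplicity at least two. Apply \eqref{eq:am} to $u_k$ and the $j$-fold repetition of $v_k$, and let $k\to\infty$. This gives $|Y^j|\le C'|XY^j|=C'|X|$ for all $j$, so $Y$ has spectral radius one. Hence $|\nu_2(Y_k)/\nu_1(Y_k)|\to1$. By P3 this contradicts \eqref{eq:gap}.

The claim and submultiplicativity give $\omega(w)=O(\tau^{|w|})$ for some $\tau\in(0,1)$.

\medskip\noindent\emph{Next we construct the set.}
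Let $K_0$ be the closed convex hull of the points $\alpha\cdot u=\alpha N(u)$. It is compact. For $a\in K_0$ we have $C^{-1}\le aN(w)\one\le C$ and $a\cdot w\in K_0$. Choose $\delta>0$ such that $(2C)^{-1}\le aN(w)\one\le2C$ for all $w$ and all $a\in H$ with $\dist(a,K_0)\le\delta$.

For two such points $a,a'$, put $y=aN(w)$ and $y'=a'N(w)$. Then
\[
a\cdot w-a'\cdot w=\frac{(y'\one)y-(y\one)y'}{(y\one)(y'\one)} .
\]
The numerator has norm at most $\sqrt n\,|y\wedge y'|\le\sqrt n\,|\Lambda^2N(w)|\,|a|\,|a-a'|$. So there is $L\ge1$ such that
\begin{equation}\label{eq:lip}
|a\cdot w-a'\cdot w|\le L\tau^{|w|}|a-a'| .
\end{equation}
Define
\[
K=\bigl\{a\in H:\ \dist(a,K_0)\le\delta,\ \ \dist(a\cdot w,K_0)\le\delta\tau^{|w|}\text{ for all }w\bigr\}.
\]
This set is compact. It is convex because the maps $a\mapsto a\cdot w$ send segments to segments.

Let $a'=\alpha$, or let $a'=a\cdot x$ with $a\in K$. Then $\dist(a'\cdot w,K_0)\le\delta\tau^{|w|+1}$ for all $w$, including the empty word. By \eqref{eq:lip}, the point $a'$ has depth $(1-\tau)\delta/L$ in $K$. So $K$ is contracting. \qed

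\subsection{Proof of Lemma~\ref{lem:K2}}

Let $\rho>0$. A space of rows that contains $\alpha$ is invariant under $D_1$ if and only if it is invariant under $\rho D_1+(1-\rho)d\alpha$. The same holds for a space of columns that contains $d=-D_0\one$. So the new triple is minimal. It has the same space $U$, and for $\rho<1$ it defines a RAP by \eqref{eq:rho}.

Let $\cC\subset U$ be the closed convex cone generated by the rows $\alpha M(u)$ of the original process. It spans $U$ and is preserved by every $M(x)$. For $a\in\cC$, the function $aM(v)\one$ is nonnegative, and its integral over the words of any given length is $a\one$. Thus $a\one\ge0$, and by P2 equality forces $a=0$. So $K_0=\cC\cap H$ is compact.

Suppose that a linear functional $b$ is nonnegative on $\cC$ and vanishes at $\alpha$. By stationarity, the integral of $\alpha M(u)b$ over the words of any given length is $\alpha b=0$. Hence $b$ vanishes on $U$. This shows that $\alpha$ is interior to $\cC$ in $U$. In particular, there is $R$ such that $R\alpha-a\in\cC$ for all $a\in K_0$.

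Choose $\sigma\in(\rho,1)$ and put $K=\alpha+\sigma(K_0-\alpha)$. Let $M_\rho$ be the kernel of the new triple. For $a\in K$,
\[
aM_\rho(x)=\rho\,aM(x)+(1-\rho)\bigl(aM(x)\one\bigr)\alpha,\qquad
(1-\sigma)f(x)\le aM(x)\one\le Rf(x).
\]
So $aM_\rho(x)\one=aM(x)\one$, and the updated state lies in $\alpha+\rho(K_0-\alpha)$. This compact set contains $\alpha$ and lies in the interior of $K$. \qed

\subsection{Proof of Lemma~\ref{lem:lim}}

The set $K$ spans $U$, so Definition~\ref{def:K} shows that $N(x)$ is bounded. Thus $g(x)/f(x)$ is bounded for each function $g(x)=aM(x)b$ with $a\in U$ and $b\in\R^n$. A bounded quotient of analytic functions has a limit at $x=0$.

By minimality, the rows $aD_0^i$ with $a\in U$ span $\R^n$. The columns $D_0^jD_1b$ also span $\R^n$, because $\one=-D_0^{-1}D_1\one$ and $D_0^{-1}$ is a polynomial in $D_0$. Hence every entry of $e^{D_0x}$ is a linear combination of derivatives of the functions $g$. So some $g$ contains the exponent $-\lambda_1$.

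By the dominant eigenvalue condition, each $g$ that contains this exponent is asymptotic to a nonzero multiple of $x^ke^{-\lambda_1x}$ for some $k$. Every other $g$ is $o(e^{-\lambda_1x})$. The function $f$ is itself one of the $g$, and all quotients $g/f$ are bounded. So $f$ is of the first kind, and every $g/f$ has a finite limit at infinity. \qed

\section{Proof of Theorem~\ref{thm:reset}}\label{app:reset}

Put $G=D_0+\varepsilon(\one\pi-I)$, so that $G\one=-d$. Let $\cC$ be the closed convex cone generated by the rows $\alpha M(u)e^{D_0t}$ with $t\ge0$. It spans $\R^n$ and is preserved by $D_1$ and $e^{D_0t}$. As in the proof of Lemma~\ref{lem:K2}, we have $a\one>0$ on $\cC\setminus\{0\}$. The integral of $\alpha M(u)e^{D_0t}$ over $t$ and over the words of a given length is a positive multiple of $\pi$. The argument used there for $\alpha$ therefore shows that $\pi$ is interior to $\cC$.

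Uniformly for $a\in\cC$ with $a\one=1$,
\[
a(I+hG)=(1-h\varepsilon)\,ae^{D_0h}+h\varepsilon\pi+O(h^2).
\]
Fix $h>0$ so small that $I+hG$ maps $\cC\setminus\{0\}$ into the interior of $\cC$. The Perron eigenvector $\ell$ of this matrix is interior, and its eigenvalue is $1-h\,\ell d/(\ell\one)<1$. So the eigenvalues of $G$ have negative real parts. Since $e^{Gt}$ preserves $\cC$, the triple $(\alpha,G,D_1)$ defines a RAP.

\medskip\noindent\emph{Necessity.}
The row $\pi G=\pi D_0$ is a nonzero multiple of $\alpha$. So a $G$-invariant space of rows that contains $\alpha$ also contains $\pi$, and is then $D_0$-invariant. A $G$-invariant space of columns that contains $\one$ is $D_0$-invariant as well. Hence $(\alpha,G,D_1)$ is minimal, and Lemma~\ref{lem:cone} applies.

\medskip\noindent\emph{Sufficiency.}
By compactness there are a finite set $\mathcal F\ni\pi$ in the interior of $\cC$ and a proper cone $\cC'$ with the following properties. The interior of $\cC'$ contains $\cC\setminus\{0\}$, we have $a\one>0$ on $\cC'\setminus\{0\}$, and $\cC'(I+hG)$ lies in the cone generated by $\mathcal F$.

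We claim that each $a\in\mathcal F$ lies in a $D_1$-invariant polyhedral cone inside $\cC'$. (The role of roots of unity for polyhedral cones of a single matrix is classical; see \cite{TS}.) If $\mu=0$, the orbit of $a$ is finite and generates such a cone. Otherwise put $A=D_1/\mu$, and choose $p$ such that $1$ is the only eigenvalue of $B=A^p$ on the unit circle.

Write $a=e_0+z$, where $e_0$ is in the generalized eigenspace of $B$ for $1$ and $z$ is in its stable subspace. By Lemma~\ref{lem:depth} the rows $aB^k$ do not tend to zero, so $e_0\ne0$. Let $e_j=e_0(B-I)^j$, and let $e_m$ be the last nonzero one. In the stable subspace take a polytope $O\ni z$ that is a neighbourhood of zero, and $J\ge1$ with $OB^J\subset O$. The convex hull $\Sigma$ of $O,OB,\dots,OB^{J-1}$ is a $B$-invariant polytope. Hence the polyhedral cone $\Theta$ generated by $e_0+\Sigma$ and $e_1,\dots,e_m$ contains $a$ and is $B$-invariant.

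Under $B^k$, each generator of $\Theta$ converges in direction to $e_m$. So does $a$, and thus $e_m\in\cC$. The rows $e_mA^i$ lie in $\cC\setminus\{0\}$, since $e_mA^p=e_m$. For large $k$ we therefore have $\Theta A^{pk+i}\subset\cC'$ for $0\le i<p$. These $p$ cones and the rows $a,aA,\dots,aA^{pk-1}$ generate the required cone.

Let $\cP$ be the sum of the cones obtained for all $a\in\mathcal F$. It contains $\mathcal F$ and lies in $\cC'$, so it is preserved by $I+hG$ as well as by $D_1$. It contains $\alpha$, which is a positive multiple of $\pi D_1$. Let the rows of $V$ generate $\cP$, with $V\one=\one$. There are nonnegative $\beta$, $A_0$ and $B_1$ with
\[
\alpha=\beta V,\qquad V(I+hG)=A_0V,\qquad VD_1=B_1V .
\]
Put $B_0=(A_0-I)/h$. Then $(B_0+B_1)\one=0$ and $e^{B_0t}\one=Ve^{Gt}\one\to0$. So $(\beta,B_0,B_1)$ is a MAP representation of the process $(\alpha,G,D_1)$. \qed

\end{document}
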